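# Ranking Novel Subgroups Under Distribution Shift: The Worst-Case Price of an Unknown False Positive Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained learning can detect a novel class under distribution shift, provided that the user supplies a suitable false positive budget $\beta$. If each classifier within that budget raises false alarms on at most a fraction $\tau$ of the target population, the limiting excess risk is $O(\tau)$. We ask how much of this guarantee survives when $\beta$ is unknown and the learner returns a novelty score, to be thresholded in hindsight.

In the worst case over classes of finite VC dimension, the optimal large-sample excess risk is $\tau\log_2(1/\tau)+O(\tau)$. On realizable problems it is $\frac12\tau\log_2(1/\tau)+O(\tau)$. The lower bounds hold for every algorithm, even with unlimited data. The matching algorithms use $\tau$ and an exact constrained optimization oracle, but not $\beta$. A variant that uses neither $\tau$ nor $\beta$ comes arbitrarily close to the first leading constant.

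## 1 INTRODUCTION

A deployed model may encounter a new kind of input while the familiar inputs are also drifting. Wald and Saria [2023] showed that the two changes can be told apart when events that were rare in past data stay rare among the familiar part of the new data. Their rule flags as much new data as possible while flagging at most a fraction $\beta$ of the past data.

The budget $\beta$ must be large enough to admit the best detector and small enough for rare events to be stable. Its authors identify this choice as a limitation. Consider a hospital that cannot say how often past patients resembled a subgroup that it has yet to discover. It could postpone the question by ranking current patients by novelty and letting clinicians decide where the list should end. Can one ranking, built without $\beta$, contain a cutoff that is about as good as the rule that knew $\beta$?

We show that in the worst case it cannot, and we determine the loss up to a lower-order term. Let $\tau$ bound the target false alarm mass of classifiers within the correct budget. Our results are as follows.

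- **A lower bound for all algorithms.** There are problems with identical observable distributions on which every score has average excess risk at least $\tau\log_2(1/\tau)-O(\tau)$. Half of this loss occurs on realizable problems for linear classifiers in $\mathbb R^4$. There, even $\tau^{-1/2}$ different scores cannot remove the logarithm.
- **Matching upper bounds.** For classes of finite VC dimension and known $\tau$, exact constrained optimization followed by a linear program attains both leading constants, with finite-sample guarantees.
- **Adaptation to $\tau$.** For any fixed $\xi>0$, a variant that does not know $\tau$ has limiting excess risk at most $(1+\xi)\tau\log_2(1/\tau)+O_\xi(\tau)$ on the same classes.

## 2 PROBLEM SETTING

We observe independent i.i.d. samples $S_{\mathcal S}$ and $S_{\mathcal T}$, of sizes $n_{\mathcal S}$ and $n_{\mathcal T}$. They come from a source $P_{\mathcal S}$ and a target $P_{\mathcal T}=(1-\alpha)P_{\mathcal T,0}+\alpha P_{\mathcal T,1}$, whose components are called nominal and novel. For a possibly randomized classifier $h:\mathcal X\to[0,1]$, write
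$$\beta(h)=\mathbb E_{P_{\mathcal S}}h,\qquad \alpha(h)=\mathbb E_{P_{\mathcal T}}h,\qquad \nu(h)=(1-\alpha)\,\mathbb E_{P_{\mathcal T,0}}h .$$
The false alarm mass $\nu(h)$ is not observable. The target risk is
$$R(h)=\nu(h)+\alpha\,\mathbb E_{P_{\mathcal T,1}}[1-h]=\alpha-\alpha(h)+2\nu(h).\tag{1}$$
Throughout, $\mathcal H$ is a class of binary classifiers, and suprema and selections over it are assumed measurable.

**Definition 2.1.** A problem is *$(\tau,\gamma)$-scarce* if $R$ has a minimizer $h^*$ in $\mathcal H$ such that
$$\nu(h)\le\tau\quad\text{for all }h\in\mathcal H\text{ with }\beta(h)\le\beta(h^*)+\gamma .$$
It is *$\tau$-scarce* if this holds for some $\gamma>0$. It is *realizable* if $R(h^*)=0$, which does not force $\beta(h^*)=0$.

The Scarcity-of-Unicorns assumption of Wald and Saria [2023, Assumption 3.2] is
$$\sup_{h\in\mathcal H:\ \beta(h)\le\beta}2\,\big|\mathbb E_{P_{\mathcal S}}h-\mathbb E_{P_{\mathcal T,0}}h\big|\le\varepsilon_{\rm shift}.\tag{2}$$
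For $\beta>\beta(h^*)$, it implies scarcity with $\tau=\beta+\varepsilon_{\rm shift}/2$ and $\gamma=\beta-\beta(h^*)$. Given such a $\beta$, their Theorem 3.3 bounds the excess risk by $4\varepsilon_{\rm shift}+2\gamma$ plus sampling terms. In our notation, (1) shows that maximizing $\alpha(h)$ subject to $\beta(h)\le\beta$ has excess risk at most $2\tau$.

### 2.1 WHAT CAN BE ASKED OF A LEARNER THAT DOES NOT KNOW THE BUDGET

A two-point argument, like that of Wald and Saria [2023, Proposition 2.1], rules out returning a single classifier.

**Proposition 2.2.** *For every $\bar\alpha\in(0,1)$ there are two realizable $0$-scarce problems, with the same $\mathcal H,P_{\mathcal S},P_{\mathcal T}$ and with $\alpha\le\bar\alpha$, on which every classifier has average risk at least $\bar\alpha/2$.*

*Proof.* Let $\mathcal X=\{o,x\}$, $\mathcal H=\{0,\mathbf 1_{\{x\}}\}$, $P_{\mathcal S}(x)=\zeta\in(0,1)$, $P_{\mathcal T}(x)=\bar\alpha$ and $\gamma=\zeta/2$. In one problem nothing is novel, and in the other exactly $x$ is novel. The two risks sum to at least $\bar\alpha$. ∎

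We therefore let the learner defer its decision.

**Definition 2.3.** A *score* is a real function $s(x,U)$, where $U$ is an independent uniform variable on $[0,1]$. Its *ranking risk* is
$$R^{\rm rank}(s)=\inf_{\theta}R\big(x\mapsto\Pr\nolimits_U[s(x,U)\ge\theta]\big).$$
The threshold may depend on the true problem, and the level sets need not belong to $\mathcal H$.

**Other assumptions on the shift.** Without shift, novelty detection reduces to Neyman–Pearson classification of source against target [Blanchard et al., 2010]. Recent guarantees under shift rely on weight ratio or smoothness conditions [Mansouri and Ben-David, 2025, Lee et al., 2026], or on separability [Chaudhari et al., 2026]. To our knowledge, no earlier work determines the cost of an unknown $\beta$ in (2).

**Scores built from classifiers.** Overlaying classifiers trained at several levels is an established ranking method [Clémençon and Vayatis, 2010, Goix et al., 2015, Clémençon and Thomas, 2018]. In those works the ideal sets are level sets of one function, so they are nested. Here the ideal sets for different budgets are competing explanations of the same data, and they can fail to be nested even at the population level. The usual repair by cumulative unions may add false alarm mass $\tau$ at each of $N$ levels. It gives the guarantee $O(N\tau+1/N)$, which is at best $O(\sqrt\tau)$.

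**Monotonicity testing.** Our constructions exchange adjacent blocks at many scales, and our upper bound weights pairs by inverse distance. Both ideas come from testing monotonicity on a line [Ergün et al., 2000]; see also Goldreich and Ron [2011] and Belovs [2018]. We need exact constants, and we must handle points whose labels disagree with the best hypothesis. We do both with the rising sun argument of Riesz [1932].

## 3 MATCHING BOUNDS ON THE RANKING RISK

We begin with the obstruction. The parameter $\bar\alpha$ is an upper bound on the novel proportion, and $\bar\alpha=1$ is always valid.

**Theorem 3.1.** *Let $0<100\tau\le\bar\alpha\le1$ and $\mathcal L=\log_2(\bar\alpha/\tau)$. Each item below concerns a finite family of $\tau$-scarce problems with $\alpha\le\bar\alpha$ that share $\mathcal H$, $P_{\mathcal S}$ and $P_{\mathcal T}$.*

1. *For a certain finite class of halfspaces in $\mathbb R^4$, there is a family on which every score $s$ satisfies*
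$$\operatorname{average}\big[R^{\rm rank}(s)-R(h^*)\big]\ge\tau(\mathcal L-9).$$
2. *For $\mathcal H=\{\mathbf 1[\mathbf w\cdot\mathbf x>0]:\mathbf w\in\mathbb R^4\}$, there is a realizable family on which any $r\ge1$ scores satisfy*
$$\operatorname{average}\Big[\min_{i\le r}R^{\rm rank}(s_i)\Big]\ge\frac\tau2\Big(\mathcal L-4-\sqrt{2\mathcal L\ln r}\Big).$$

*In both families $P_{\mathcal T,0}\ll P_{\mathcal S}$, and the budgets $\beta=\beta(h^*)+\gamma$ can be made arbitrarily small. If $\bar\alpha<1$, then (2) holds at these budgets with $\varepsilon_{\rm shift}=2\tau/(1-\bar\alpha)$.*

The data have the same law throughout a family. The bounds therefore hold in expectation for every algorithm and all sample sizes. The proof is in Appendix A.1.

### 3.1 UPPER BOUNDS AND THE OPTIMAL EXCESS RISK

Let $\mathcal H$ have VC dimension at most $d$, where $1\le d<\infty$. Put $n=\min(n_{\mathcal S},n_{\mathcal T})\ge2$ and $\Delta=C\sqrt{(d+\ln n)/n}$, for a sufficiently large absolute constant $C$. Section 4 describes an algorithm with three variants, none of which receives $\beta$ or $\gamma$.

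**Theorem 3.2.** *Consider a $(\tau,\gamma)$-scarce problem with $0<\tau\le\frac12$, $\gamma\ge2\Delta$ and $\alpha\le\bar\alpha$. The output $\hat s$ of Algorithm 1 satisfies the following bounds on $\mathbb E R^{\rm rank}(\hat s)-R(h^*)$.*

- *Variant A, given $\tau$ and $\bar\alpha$:* $\quad(\tau+\Delta)\log_2(2+\bar\alpha/\tau)+3\tau+5\Delta$.
- *Variant B, given $\tau$ and $\bar\alpha$, if the problem is realizable:* $\quad\frac12(\tau+\Delta)\log_2(2+\bar\alpha/\tau)+3\tau+5\Delta$.
- *Variant C, given neither, for any chosen $\xi>0$:* $\quad(\tau+\Delta)\big((1+\xi)\log_2(1/\tau)+C_\xi\big)$, *where $C_\xi$ depends only on $\xi$.*

The proof is in Appendix A.3. For a given type of problem, define the *optimal limiting excess risk* as
$$\sup_{\mathcal H\text{ of finite VC dimension}}\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \limsup_{n\to\infty}\ \big[\mathbb E R^{\rm rank}(\hat s)-R(h^*)\big].$$

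**Corollary 3.3.** *The optimal limiting excess risk is as follows.*

| Problems | General | Realizable |
|---|---|---|
| $\tau$-scarce with $\alpha\le\bar\alpha$, where $0<100\tau\le\bar\alpha\le1$ | $\tau\log_2\frac{\bar\alpha}\tau\pm9\tau$ | $\frac\tau2\log_2\frac{\bar\alpha}\tau\pm4\tau$ |
| (2) holds with $\varepsilon_{\rm shift}=\varepsilon$ at an unknown $\beta\in(\beta(h^*),\varepsilon^2]$, as $\varepsilon\to0$ | $(\frac12+o(1))\,\varepsilon\log_2\frac1\varepsilon$ | $(\frac14+o(1))\,\varepsilon\log_2\frac1\varepsilon$ |

*Proof.* The first row combines the two theorems. Since each family in Theorem 3.1 is finite, one member witnesses its bound at infinitely many sample sizes. For the second row, use Theorem 3.2 with $\tau=\varepsilon/2+\varepsilon^2$ and $\bar\alpha=1$. Then use Theorem 3.1 with $\bar\alpha=1/\log_2(1/\varepsilon)$ and $\tau=(1-\bar\alpha)\varepsilon/2$. ∎

**Takeaways.** No method that is ignorant of $\beta$ can retain a guarantee of the form $O(\varepsilon_{\rm shift}+\gamma)$, even with an ideal threshold. This covers every data-driven way of selecting $\beta$. Offering several rankings helps little. On realizable problems, any fixed number leaves the leading constant unchanged, and $\sqrt{\bar\alpha/\tau}$ rankings still lose $\Omega(\tau\mathcal L)$ as $\mathcal L\to\infty$. On the positive side, the loss is only logarithmic, and it can be attained without any information about the shift.

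## 4 NESTING THE SOLUTIONS OF CONSTRAINED PROBLEMS

Wald and Saria [2023, Equation (7)] minimize the source false positive rate at several recall levels, and use $\beta$ to select one solution. We keep all the solutions and modify them until they are nested. The difficulty is that a modification must be safe for every labelling that could explain the data.

Let $Z$ be a finite probability space with expectation $\hat{\mathbb E}$, and let $g_1,\dots,g_N:Z\to\{0,1\}$. A *nesting* is a sequence of functions $0\le c_1\le\dots\le c_N\le1$ on $Z$. For $q:Z\to[0,1]$, interpreted as the probability that a point is nominal, define
$$R_q(f)=\hat{\mathbb E}[qf+(1-q)(1-f)],\qquad \rho_j(q)=\max_{i<j}\hat{\mathbb E}[q\,g_i],\qquad\rho_1(q)=0 .$$

**Lemma 4.1.**

*(a) For every $\tau\ge0$, there is a nesting with $R_q(c_j)\le R_q(g_j)+\tau\log_2N$ for all $j$ and all $q$ with $\rho_j(q)\le\tau$.*

*(b) If $\hat{\mathbb E}[g_i(1-g_j)]\le\tau$ for all $i<j$, there is a nesting with $\hat{\mathbb E}|c_j-g_j|\le\frac\tau2\log_2N$ for all $j$.*

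*(c) If $\Lambda_j>0$ and $\sum_j1/\Lambda_j\le\eta<\ln2$, there is a nesting such that, for all $j$ and all $q$,*
$$R_q(c_j)\le R_q(g_j)+\kappa_j\,\rho_j(q),\qquad\kappa_j=\frac{1+\ln(1+\Lambda_j)}{\ln2-\eta}.$$

Parts (a) and (c) assume nothing about the $g_j$, which may be far from nested. Each nesting can be found by a linear program of size polynomial in $N$ and $|Z|$, after dualizing the maximization over $q$. The proof is in Appendix A.2.

Put $\hat\tau=\tau+\Delta$. The variants use the following settings.

- **Variants A and B** use the recall levels $a_j=(j-1)\tau$ for $j\le N=\lfloor\bar\alpha/\tau\rfloor+2$. They apply parts (a) and (b) respectively, with $\hat\tau$ in place of $\tau$.
- **Variant C** uses all multiples of $2^{-M}$ in $[0,1)$, where $M=\lceil\log_2n\rceil$. Let $\ell_j$ be the least integer $\ell\ge1$ with $2^\ell a_j\in\mathbb Z$, and define $\eta$ by $\ln2/(\ln2-\eta)=1+\xi/2$. It applies part (c) with $\Lambda_j=2^{\ell_j}\ell_j(\ell_j+1)/\eta$. At most $2^\ell$ levels have $\ell_j=\ell$, so $\sum_j1/\Lambda_j\le\eta$.

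> **Algorithm 1: Nested constrained ranking**
>
> **Input:** $S_{\mathcal S}$, $S_{\mathcal T}$, $\mathcal H$, levels $0=a_1<\dots<a_N$, and a point $x$ to score.
>
> 1. Let $Z$ carry the empirical distribution of $S_{\mathcal T}$ with $x$ appended. Put $\hat\alpha(h)=\hat{\mathbb E}h$, and let $\hat\beta(h)$ be the average of $h$ on $S_{\mathcal S}$.
> 2. In variants A and C, let $\mathcal G=\mathcal H$. In variant B, let $\mathcal G$ consist of those $h\in\mathcal H$ such that $\hat{\mathbb E}[g(1-h)]\le\hat\tau$ for all $g\in\mathcal H$ with $\hat\beta(g)\le\hat\beta(h)$.
> 3. For $j=1,\dots,N$, while feasible, choose $g_j\in\arg\min\{\hat\beta(h):h\in\mathcal G,\ \hat\alpha(h)\ge a_j\}$.
> 4. Compute the nesting of Lemma 4.1 for these $g_j$. Set $c_j\equiv1$ for the remaining $j\le N+1$.
> 5. Return $\hat s(x,U)=-\min\{j:U\le c_j(x)\}$.

All choices in steps 3 and 4 depend only on $S_{\mathcal S}$ and the empirical distribution on $Z$. The values $\hat\beta(g_j)$ are nondecreasing in $j$, so in variant B the definition of $\mathcal G$ ensures the hypothesis of part (b).

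## 5 DISCUSSION, LIMITATIONS AND FUTURE WORK

The false positive budget carries information that unlabelled data cannot replace. It affects which examples should be ranked first, as well as where the ranking should be cut. Corollary 3.3 gives the worst-case value of this information.

Our results have several limitations. The separation is asymptotic: the lower bound exceeds the known-budget guarantee $2\tau$ once $\bar\alpha/\tau>2^8$. The hard problems have $\beta(h^*)>0$, so they do not concern users who know that the best detector never fires on the source. The parameter $\tau$ absorbs $\beta$, so the constants stated in terms of $\varepsilon_{\rm shift}$ concern budgets much smaller than $\varepsilon_{\rm shift}$. Algorithm 1 assumes exact optimization over $\mathcal H$ or $\mathcal G$ and is rerun for each new point. We make no claim about its practical performance.

Two questions remain open. One is the exact trade-off between risk and the number of scores when that number is polynomial in $1/\tau$. The other is whether the realizable constant $\frac12$ can be reached without knowing $\tau$.

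## A PROOFS

### A.1 PROOF OF THEOREM 3.1

We build $J$ problems from gadgets at scales $k=1,\dots,K$, with the following parameters.

| Family | $K$ | $J$ | $L_k$ | $F_k$ | $m_k$ |
|---|---|---|---|---|---|
| General | $\lfloor\log_2\frac{\bar\alpha}{48\tau}\rfloor$ | $12\cdot2^K$ | $2L_{k-1}+k^2$, with $L_0=0$ | $k^2$ | $\tau/k^2$ |
| Realizable | $\lfloor\log_2\frac{\bar\alpha}{2\tau}\rfloor$ | $2^K$ | $2^{k-1}$ | $2^{k-1}$ | $\tau2^{-k}$ |

In the general family, $L_k=2^k\sum_{i\le k}i^22^{-i}\le6\cdot2^k$. Hence both families satisfy
$$K\ge1,\qquad F_k\le L_k\le J/2,\qquad\sum_kL_k\le J,\qquad 2J\sum_km_k\le\bar\alpha .$$

**The target.** Identify $\mathbb R^4$ with the polynomials of degree at most three. For $j\in\{1,\dots,J\}$, let $h_j(p)=\mathbf 1[p(j)>0]$. This is the halfspace with normal $\mathbf w_j=(1,j,j^2,j^3)$. In the general family, $\mathcal H=\{h_1,\dots,h_J\}$.

Define the following distinct points.

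- For integers $1\le t<J$, let $v_{k,t}(z)=k(z-t-\frac12)$. Then $h_j(v_{k,t})=1$ exactly when $j>t$.
- For integers $L_k\le t\le J-L_k$, let $u_{k,t}$ be the monic cubic with roots $t-L_k+\frac12$, $t-L_k+F_k+\frac12$ and $t+L_k+\frac12$. Then $h_j(u_{k,t})=1$ exactly when $t-L_k<j\le t-L_k+F_k$ or $j>t+L_k$.

Let $P_{\mathcal T}$ give mass $m_k$ to each $u_{k,t}$ and each $v_{k,t}$. These masses total less than $\bar\alpha$. Place the remainder at the origin, which no hypothesis flags.

In problem $j$, the novel points are

- the $v_{k,t}$ with $j>t$, and
- the $u_{k,t}$ with $t-L_k<j\le t$ or $j>t+L_k$.

Conditioning $P_{\mathcal T}$ on this set and on its complement defines $P_{\mathcal T,1}$ and $P_{\mathcal T,0}$, with $\alpha\le\bar\alpha$. Write $R_j$ and $\nu_j$ for the risk and false alarm mass in problem $j$.

**The hypothesis $h_j$ is optimal in problem $j$.** It errs exactly on the $u_{k,t}$ with $t-L_k+F_k<j\le t$. The realizable family has no such points.

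In the general family, take $l\ne j$. At each scale, $h_l$ errs on exactly $|l-j|$ of the points $v_{k,t}$. It can correct an error of $h_j$ only if $l\le t-L_k+F_k<j$ or $j\le t<l$. This leaves at most $|l-j|$ values of $t$ at each scale, so $R_j(h_l)\ge R_j(h_j)$.

**False alarms.** We claim that $\nu_j(h_i)\le\tau$ for $i\le j$. Put $D=j-i$. A point flagged by $h_i$ and nominal in problem $j$ must be some $u_{k,t}$ with
$$t\in[\,i+L_k-F_k,\ i+L_k-1\,]\cap[\,j-L_k,\ j-1\,].\tag{3}$$
This set is empty when $D=0$.

In the general family, (3) is nonempty only if $2L_{k-1}=L_k-F_k<D<2L_k$. At most one scale satisfies this, and it contributes at most $m_kF_k=\tau$.

In the realizable family, (3) contains $\min(D,2L_k-D)_+$ integers. If $2^p\le D<2^{p+1}$, the total mass is at most
$$\frac\tau2\Big(\frac{2^{p+1}-D}{2^p}+\sum_{l>p}\frac D{2^l}\Big)=\tau .$$

**The source.** For each $j$, choose a set $V_j$ of $5J$ generic vectors in the three-dimensional space $\mathbf w_j^\perp$. Thus any three are linearly independent, and none lies in $\mathbf w_i^\perp$ for $i\ne j$. Choose weights $2\ge\omega_1>\dots>\omega_J\ge1$, let $e$ be the constant polynomial $-1$, and set
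$$\pi=\sum_j\omega_j\sum_{x\in V_j}(\delta_x+\delta_{-x})+10J\,\delta_e,\qquad \Omega=5J\sum_j\omega_j .$$
A halfspace flags exactly one of $\pm x$, unless its normal is orthogonal to $x$, in which case it flags neither. There are three cases for a nonzero normal, up to positive scaling.

- The normal $\mathbf w_j$ flags $\pi$-mass $\Omega-5J\omega_j$. This is strictly increasing in $j$ and at most $\Omega-5J$.
- The normal $-\mathbf w_j$ also flags $e$, and so flags mass at least $\Omega$.
- Any other normal is orthogonal to at most two vectors of each $V_j$, and so flags mass at least $\Omega-4J$.

Let $P_{\mathcal S}$ be $\zeta(\pi+\zeta'P_{\mathcal T})$ plus the remaining mass at the origin. For small $\zeta,\zeta'>0$,
$$\beta(h_1)<\dots<\beta(h_J)<\inf\{\beta(h):h\text{ is any other nonzero homogeneous halfspace}\}.$$
Take $\gamma>0$ smaller than all these gaps. The hypotheses within budget $\beta(h_j)+\gamma$ are $h_1,\dots,h_j$ and possibly the zero classifier. Problem $j$ is therefore $(\tau,\gamma)$-scarce.

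We have $P_{\mathcal T,0}\ll P_{\mathcal S}$ by construction, and the budgets tend to zero with $\zeta$. Once they are below $\tau$, both expectations in (2) lie in $[0,\tau/(1-\bar\alpha)]$. This proves the final assertions of the theorem.

**No score serves all the problems.** Fix scores $s_1,\dots,s_r$. For each problem $j$, choose any index $\chi(j)\le r$ and any threshold for $s_{\chi(j)}$, and let $f_j$ be the resulting classifier. If $\chi(i)=\chi(j)$, then $f_i\le f_j$ everywhere or $f_j\le f_i$ everywhere.

Consider a pair $u=u_{k,t}$, $v=v_{k,t}$. In a problem $i$ of the left window $(t-L_k,t]$, the point $u$ is novel and $v$ is nominal. In a problem $j$ of the right window $(t,t+L_k]$, the roles are reversed. If $\chi(i)=\chi(j)$, the four error probabilities sum to
$$2+[f_j(u)-f_i(u)]+[f_i(v)-f_j(v)]\ge1,$$
because one bracket is nonnegative and the other is at least $-1$.

Let $T_{k,t}$ be the total variation distance between the empirical distributions of $\chi$ on the two windows. There are $L_k(1-T_{k,t})$ disjoint pairs $(i,j)$ across the windows with $\chi(i)=\chi(j)$. The optimal hypotheses make $L_k-F_k$ errors on $\{u,v\}$ in total over all problems. Hence
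$$\frac1J\sum_j\big[R_j(f_j)-R_j(h_j)\big]\ge\frac1J\sum_k\sum_{t=L_k}^{J-L_k}m_k\,(F_k-L_kT_{k,t}).\tag{4}$$
Note that $\sum_k(J-2L_k+1)/J\ge K-2$.

For item 1, we have $r=1$, $T_{k,t}=0$ and $m_kF_k=\tau$. So (4) is at least $\tau(K-2)\ge\tau(\mathcal L-9)$.

For item 2, we have $m_kF_k=m_kL_k=\tau/2$. We bound the $T_{k,t}$ by telescoping across scales, in the spirit of Drucker [2013]. Read windows cyclically modulo $J$, which defines $T_{k,t}$ for all $t$. Let $E_k$ be the average entropy of the empirical distribution of $\chi$ over all windows of length $2^k$. Then $E_0=0$ and $E_K\le\ln r$.

The increment $E_k-E_{k-1}$ is the average Jensen–Shannon divergence between adjacent windows of length $L_k$. By Pinsker's inequality it is at least $\frac1{2J}\sum_tT_{k,t}^2$. Cauchy–Schwarz now gives $\frac1J\sum_{k,t}T_{k,t}\le\sqrt{2K\ln r}$. So (4) is at least $\frac\tau2(K-2-\sqrt{2K\ln r})$, and $\mathcal L-2\le K\le\mathcal L$.

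Taking the infimum over indices and thresholds completes the proof. ∎

### A.2 PROOF OF LEMMA 4.1

We use the following form of the rising sun lemma, in which $|\cdot|$ is Lebesgue measure.

**Lemma A.1.** *Let $A\subseteq[0,1)$ be a finite union of intervals, and let $\varphi$ be a step function equal to $1$ on $A$. Let $A_\varphi$ be the set of $s\in A$ such that $\int_s^{s'}\varphi\le0$ for some $s'\in(s,1]$. Then*
$$|A_\varphi|\ge|A|-\max_{\theta\in[0,1]}\int_\theta^1\varphi .$$

*Proof.* Put $\Phi(t)=\int_0^t\varphi$. If $s\in A\setminus A_\varphi$, then $\Phi(s')>\Phi(s)$ for all $s'>s$. Thus $\Phi$ maps $A\setminus A_\varphi$ injectively into $[\min\Phi,\Phi(1)]$. Since $\Phi$ is a translation on each interval of $A$, it follows that $|A\setminus A_\varphi|\le\Phi(1)-\min\Phi$. ∎

We also use that, for $0\le b\le1$, $0\le p<1$ and $s<s'\le1$,
$$\int_s^{s'}b\ge p\,(s'-s)\quad\Longrightarrow\quad\int_s^1\frac{b(t)}{t-s}\,dt\ge\ln\frac1{1-p}.\tag{5}$$
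Indeed, the kernel is decreasing, so the integral is smallest when $b$ is the indicator of the last fraction $p$ of $(s,s')$.

**Step 1: minimax.** We have $R_q(c_j)-R_q(g_j)=\hat{\mathbb E}[(2q-1)(c_j-g_j)]$. For $q=1-g_j$, this equals $\hat{\mathbb E}|c_j-g_j|$. Each part of the lemma therefore asks for a nesting with
$$\hat{\mathbb E}[(2q-1)(c_j-g_j)]\le B_j(q)\quad\text{for all }j\text{ and all }q\in\mathcal Q_j,$$
where the sets and bounds are as follows.

| Part | $\mathcal Q_j$ | $B_j(q)$ |
|---|---|---|
| (a) | $\{q\in[0,1]^Z:\rho_j(q)\le\tau\}$ | $\tau\log_2N$ |
| (b) | $\{1-g_j\}$ | $\frac\tau2\log_2N$ |
| (c) | $[0,1]^Z$ | $\kappa_j\rho_j(q)$ |

For a probability vector $\mu$ and $q_j\in\mathcal Q_j$, consider
$$\sum_j\mu_j\Big(\hat{\mathbb E}[(2q_j-1)(c_j-g_j)]-B_j(q_j)\Big).\tag{6}$$
This is affine in $c$. It is continuous and concave in the variables $(\mu_j,\mu_jq_j)_j$, because each $\rho_j$ is convex and positively homogeneous. Both domains are compact and convex. By the minimax theorem [Sion, 1958], it suffices to make (6) nonpositive for each fixed $\mu,q_1,\dots,q_N$.

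**Step 2: a best response.** Put $t_j=\mu_1+\dots+\mu_j$, $t_0=0$ and $I_j=[t_{j-1},t_j)$. Fix $z\in Z$, and define
$$A=\bigcup_{j:\,g_j(z)=1}I_j,\qquad b=q_j(z)(1-g_j(z))\ \text{ on }I_j,\qquad\varphi=1-2b .$$
The piecewise linear function $\theta\mapsto\int_\theta^1\varphi$ is maximized at some $t_l$. Set $c_j(z)=\mathbf 1[j>l]$, which defines a nesting.

At $z$, we have $(2q_j-1)(c_j-g_j)\le\varphi\cdot(g_j-c_j)$ on $I_j$. This is an equality if $g_j=0$, and it reads $(1-2q_j)(1-c_j)\le1-c_j$ if $g_j=1$. Integrating gives
$$\sum_j\mu_j(2q_j-1)(c_j-g_j)(z)\le\mathcal D(z):=|A|-\max_\theta\int_\theta^1\varphi .$$
It remains to show that $\hat{\mathbb E}\mathcal D\le\sum_j\mu_jB_j(q_j)$.

**Step 3: pair weights and entropy.** For $s\in A$, let $\Psi(s)=\int_s^1\frac{b(t)}{t-s}\,dt$. Since $b$ vanishes on $A$,
$$\mathcal V(z):=\int_A\Psi=\sum_{i<j}W_{ij}\,g_i(z)q_j(z)(1-g_j(z)),\qquad W_{ij}=\int_{I_i}\int_{I_j}\frac{dt\,ds}{t-s}.$$
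With $0\ln0=0$, we have
$$\int_0^x\!\!\int_0^y\frac{du\,dv}{u+v}=(x+y)\ln(x+y)-x\ln x-y\ln y.\tag{7}$$
Thus $\sum_{i:\,i<j}W_{ij}=t_j\ln t_j-t_{j-1}\ln t_{j-1}-\mu_j\ln\mu_j$. Summing over $j$, the total weight is the entropy of $\mu$, which is at most $\ln N$. In parts (a) and (b), $\hat{\mathbb E}[g_iq_j]\le\tau$ for all $i<j$. Therefore
$$\hat{\mathbb E}\mathcal V\le\tau\ln N.\tag{8}$$

**Part (a).** By (5) with $p=\frac12$, we have $\Psi\ge\ln2$ on $A_\varphi$. Lemma A.1 gives $|A_\varphi|\ge\mathcal D(z)$. So $\mathcal V\ge\mathcal D\ln2$, and (8) yields $\hat{\mathbb E}\mathcal D\le\tau\log_2N$.

**Part (b).** Here $b$ is the indicator of $A^c=[0,1)\setminus A$, and
$$\mathcal D(z)=\min_\theta\big(|A\cap[0,\theta)|+|A^c\cap[\theta,1)|\big).$$
For $\lambda\ge\ln2$, put $\sigma=1/(e^\lambda-1)\le1$ and $\varphi_\lambda=\mathbf 1_A-\sigma\mathbf 1_{A^c}$. If $\int_s^{s'}\varphi_\lambda\le0$, then $A^c$ has density at least $1-e^{-\lambda}$ in $(s,s')$. By (5), $\Psi\ge\lambda$ on $A_{\varphi_\lambda}$. Lemma A.1 then gives
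$$|\{s\in A:\Psi(s)\ge\lambda\}|\ge\min_\theta\big(|A\cap[0,\theta)|+\sigma|A^c\cap[\theta,1)|\big)\ge\frac{\mathcal D(z)}{e^\lambda-1}.$$
For $\lambda<\ln2$, the same measure is at least $\mathcal D(z)$ by monotonicity. Integrating over $\lambda$,
$$\mathcal V\ge\mathcal D\Big(\ln2+\int_{\ln2}^\infty\frac{d\lambda}{e^\lambda-1}\Big)=2\mathcal D\ln2 .$$
Now (8) yields $\hat{\mathbb E}\mathcal D\le\frac\tau2\log_2N$.

**Part (c).** Obtain $\Psi'(s)\ge0$ from $\Psi(s)$ by discarding each $I_j$ with $t_{j-1}-s>\Lambda_j\mu_j$. A discarded interval contributes at most $1/\Lambda_j$. Hence $\Psi'\ge\ln2-\eta$ on $A_\varphi$, and
$$(\ln2-\eta)\,\mathcal D(z)\le\int_A\Psi'\le\sum_{i<j}W'_{ij}\,g_i(z)q_j(z).$$
Here $W'_{ij}$ is the integral defining $W_{ij}$, restricted to $t_{j-1}-s\le\Lambda_j\mu_j$, and it does not depend on $z$. By (7),
$$\sum_{i:\,i<j}W'_{ij}\le\mu_j\big[(1+\Lambda_j)\ln(1+\Lambda_j)-\Lambda_j\ln\Lambda_j\big]\le\mu_j\big[1+\ln(1+\Lambda_j)\big].$$
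Taking expectations gives $\hat{\mathbb E}\mathcal D\le\sum_j\mu_j\kappa_j\rho_j(q_j)$. ∎

### A.3 PROOF OF THEOREM 3.2

**Reduction to the sample.** We use the leave-one-out argument of Haussler et al. [1994]. Draw the point $x$ from $P_{\mathcal T}$, and attach the hidden novelty labels to all $n_{\mathcal T}+1$ target points. For $z\in Z$, let $q(z)$ be the fraction of its copies that are nominal.

Thresholding $\hat s$ at $-j$ flags $x$ with probability $c_j(x)$. The labelled points are exchangeable, and $c_j$ depends on them symmetrically. Also $\mathbb E R_q(h^*)=R(h^*)$. So for each nonrandom $j$,
$$\mathbb E R^{\rm rank}(\hat s)-R(h^*)\le\mathbb E\big[R_q(c_j)-R_q(h^*)\big].\tag{9}$$

**The good event.** Both $\mathcal H$ and the class $\{(x,y)\mapsto h(x)(1-y):h\in\mathcal H\}$ have VC dimension at most $d$. By the VC uniform convergence theorem, with probability at least $1-1/n\ge1-\Delta$, every $h\in\mathcal H$ satisfies
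$$|\hat\beta(h)-\beta(h)|\le\Delta,\qquad|\hat\alpha(h)-\alpha(h)|\le\Delta,\qquad|\hat{\mathbb E}[qh]-\nu(h)|\le\Delta .$$
The complementary event contributes at most $\Delta$ to (9). On the good event, scarcity and $\gamma\ge2\Delta$ give
$$\hat\beta(h)\le\hat\beta(h^*)\quad\Longrightarrow\quad\hat{\mathbb E}[qh]\le\hat\tau.\tag{10}$$
In a realizable problem, $q=1-h^*$ on $Z$ almost surely. So (10) also shows that $h^*\in\mathcal G$ in variant B.

**The threshold.** We choose a nonrandom index $j$ with
$$\alpha(h^*)-\Delta-w\le a_j\le(\alpha(h^*)-\Delta)_+ .$$
In variants A and B, this is possible with $w=\tau$, because $\alpha(h^*)\le\alpha+\nu(h^*)\le\bar\alpha+\tau$ and $a_N>\bar\alpha$.

In variant C, let $\ell=\min(\lceil\log_2(1/\tau)\rceil,M)$ and round $(\alpha(h^*)-\Delta)_+$ down to a multiple of $2^{-\ell}$. Then $\ell_j\le\ell$ and $w=2^{-\ell}\le\hat\tau$.

On the good event, $h^*$ is feasible at levels $1,\dots,j$. Hence $\hat\beta(g_i)\le\hat\beta(h^*)$ for all $i\le j$. By (10), $\rho_j(q)\le\hat\tau$ and $\hat{\mathbb E}[qg_j]\le\hat\tau$. The empirical form of (1) gives
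$$R_q(g_j)-R_q(h^*)\le\hat\alpha(h^*)-a_j+2\hat\tau\le w+2\Delta+2\hat\tau.\tag{11}$$

**The cost of nesting.** Lemma 4.1 holds simultaneously for all admissible $q$, so it applies to the unobserved one. It bounds $R_q(c_j)-R_q(g_j)$ by $\hat\tau\log_2N$ in variant A. In variant B, this difference is at most $\hat{\mathbb E}|c_j-g_j|\le\frac12\hat\tau\log_2N$. Adding (11) and the failure contribution $\Delta$ gives the first two bounds.

In variant C, the same sum is at most $(\kappa_j+6)\hat\tau$. Since $\ell_j\le\ell\le\log_2(1/\tau)+1$,
$$\kappa_j\le\frac{\ell\ln2+2\ln(\ell+1)+1+\ln(2/\eta)}{\ln2-\eta}\le(1+\xi)\log_2\frac1\tau+C'_\xi,$$
where $C'_\xi$ depends only on $\xi$. This is the third bound, with $C_\xi=C'_\xi+6$. ∎
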